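\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Sym}{\mathcal{S}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\tr}{tr}

\title{Polyak's theorem, Yuan's lemma and S-lemma for many quadratic forms: asymptotically sharp index bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the maximum of two quadratic forms is nonnegative, some convex combination of them is positive semidefinite (Yuan). For three forms, one negative eigenvalue must be allowed (Chen and Yuan). We determine the asymptotics of the number $\nu(m)$ of negative eigenvalues that must be allowed for $m$ forms:
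\[
m-\sqrt{m/2}-6m^{1/4}\le \nu(m)\le m-2 .
\]
The upper bound comes from Agrachev's theory, and the lower bound is new. It rests on an explicit system of $m$ forms with a positive maximum, all of whose nontrivial linear combinations have $m-O(\sqrt m)$ negative eigenvalues. The same system gives the thresholds, up to $O(\sqrt m)$, in the index versions of Polyak's convexity theorem, S-lemma and the second-order necessary optimality condition with a single multiplier. Assuming a positive definite linear combination does not change these asymptotics.
\end{abstract}

\section{Introduction}

The joint numerical range of two real quadratic forms is convex by a theorem of Dines \cite{Dines}. Polyak \cite{Polyak}, building on Brickman \cite{Brickman}, obtains convexity for three forms in $n\ge3$ variables with a positive definite linear combination. Separation turns these results into theorems of the alternative, of which Yuan's lemma \cite{Yuan} and S-lemma \cite{PT,Yak} are the best known. Haeser \cite{Haeser} proves Yuan's lemma for any number of forms spanning a space of dimension two. Song and Xia \cite{SX} prove convexity and both lemmas for forms generated by three forms with a positive definite combination, and ask whether the resulting assumption for second-order optimality can be weakened. Systems of three forms are studied further in \cite{BD,TH}.

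Outside these cases a positive semidefinite combination need not exist, and one asks how many negative eigenvalues are unavoidable. Let $\nu(m)$ be the least integer such that any $m$ quadratic forms with a nonnegative maximum, in any number of variables, have a convex combination with at most $\nu(m)$ negative eigenvalues. Yuan's lemma reads $\nu(2)=0$, and Chen and Yuan \cite{CY} prove $\nu(3)\le1$. Agrachev's topological theory of quadratic maps \cite{Agrachev,AL} yields $\nu(m)\le m-2$. Bounds of the same size appear in the second-order open mapping theorem of geometric control \cite{AS} and in Arutyunov's necessary conditions for abnormal minimizers \cite{Arutyunov}.

Each of these bounds pays one negative eigenvalue for every additional form. The only examples known to us in which $m-2$ is attained for $m\ge3$ come from the Hopf maps, with $m=3,4,6,10$. Their direct sums never give more than $8(m-1)/9$. To our knowledge, it has not been decided whether the rate of one eigenvalue per form is correct.

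We prove that it is. Throughout the paper, put
\[
\delta(m)=\sqrt{m/2}+6m^{1/4}.
\]
Our main result, Theorem \ref{th:main}, gives $m$ quadratic forms whose maximum is positive away from the origin, although every nontrivial linear combination has at least $m-\delta(m)$ negative eigenvalues. The construction takes a Hermitian matrix $W$ as the multiplier and forms the direct sum of the shifts $jI-W$, $j=0,1,2,\dots$. The number of negative eigenvalues of this sum is bounded below in terms of the trace of $W$. Since the trace is linear, the bound survives convex combinations.

The first application is $\nu(m)/m\to1$. Consequently, at a minimizer where the Mangasarian--Fromovitz constraint qualification (MFCQ) holds and the multiplier set has dimension $d$, every Lagrangian Hessian may have $d-O(\sqrt d)$ negative eigenvalues on the critical subspace. The index conditions of \cite{AS,Arutyunov} are asymptotically optimal as well.

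The second application is to S-lemma with $m$ constraints. Here $m-O(\sqrt m)$ negative eigenvalues are unavoidable even when all constraints are concentric ellipsoids.

In each theorem we pair the new lower bound with the corresponding upper bound. The upper bounds all follow from one lemma, which belongs to the theory of \cite{Agrachev,AL}, and we do not claim them as new. A short proof is included so that the paper is self-contained.

Section 2 contains the construction and its consequence for the joint numerical range. Section 3 treats Yuan's lemma and second-order optimality conditions. Section 4 treats S-lemma and Lagrangian bounds. Section 5 states what remains open.

\medskip
\noindent{\bf Notations.}
We write $\Sym^n$ for the space of real symmetric $n\times n$ matrices, which we identify with quadratic forms, and $\Delta_m=\{t\in\R^m:\ t\ge0,\ \sum_it_i=1\}$. The index $\ind A$ is the number of negative eigenvalues of $A$, counted with multiplicity. It equals the largest dimension of a subspace on which $A$ is negative definite. The restriction of $A$ to a subspace $S$ is $A|_S$. For $B_1,\dots,B_m\in\Sym^n$ and $s\in\R^m$, put $B(s)=\sum_{i=1}^ms_iB_i$. The rank of a set of matrices is the dimension of its span. A cone $K$ is regular if $K\cup(-K)$ is a subspace. The Euclidean norm is $\|\cdot\|$, and $v(\cdot)$ is the optimal value of a problem.

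\section{Polyak's theorem for many quadratic forms}

We first recall the result for three forms \cite[Theorem 2.1]{Polyak}.

\begin{theorem}[Polyak's theorem]\label{th:polyak}
If $n\ge3$ and $B_1,B_2,B_3\in\Sym^n$ have a positive definite linear combination, then $\{(x^TB_1x,x^TB_2x,x^TB_3x):x\in\R^n\}$ is a closed convex cone.
\end{theorem}

For $m$ forms and an integer $k\ge1$, consider
\begin{align*}
\Omega&=\{(x^TB_1x,\dots,x^TB_mx):\ x\in\R^n\},\\
\Gamma_k&=\{y\in\R^m:\ s^Ty>0 \text{ for all } s\ne0 \text{ with } \ind B(s)<k\}.
\end{align*}
The sets $\Gamma_1\supseteq\Gamma_2\supseteq\cdots$ are convex, and $\Gamma_1$ is the interior of the convex hull of $\Omega$. Under the assumptions of Theorem \ref{th:polyak} we have $\Gamma_1\subseteq\Omega$. For general $m$, we look for the least $k$ that guarantees $\Gamma_k\subseteq\Omega$.

Our examples are built from the following objects.

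\begin{definition}
A \emph{$(d,k)$-pencil} is an affine map $F$ from a real affine space of dimension $d$ to some $\Sym^n$, $n\ge1$, with two properties:
\begin{itemize}
\item[(P1)] for every $x\ne0$ there is a $w$ with $x^TF(w)x>0$;
\item[(P2)] $\ind F(w)\ge k$ for every $w$.
\end{itemize}
\end{definition}

Let $\F$ be the reals, the complex numbers or the quaternions, and let $a\in\{1,2,4\}$ be its real dimension. We regard $\F^p$ as a right vector space. The Gram--Schmidt process and the spectral theorem for Hermitian matrices hold in all three cases; see \cite{Zhang} for the quaternions. The trace of a Hermitian matrix is the sum of its $p$ real eigenvalues.

\begin{lemma}\label{le:key}
Let $a\in\{1,2,4\}$, $p\ge1$ and $\theta=p(p-1)/2$. There exists an $(a\theta+p-1,\ a\theta)$-pencil.
\end{lemma}

\begin{proof}
The Hermitian $p\times p$ matrices over $\F$ form a real vector space of dimension $a\theta+p$. Let $\mathcal W$ be the affine hyperplane in this space given by
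\[
\tr W=\theta-\tfrac12 .
\]
For $W\in\mathcal W$, let $F(W)$ be the real quadratic form
\begin{equation}\label{eq:form}
f_W(x)=\sum_{j=0}^{\theta}x_j^*(jI-W)x_j,\qquad x=(x_0,\dots,x_\theta)\in(\F^p)^{\theta+1}.
\end{equation}
It depends affinely on $W$.

Proof of (P1). Fix $x\neq0$, and note that $\theta\ge p-1$. By the Gram--Schmidt process, there is an orthonormal basis $e_0,\dots,e_{p-1}$ of $\F^p$ such that $x_j$ lies in the span of $e_0,\dots,e_j$ for $j=0,\dots,p-1$. Take
\begin{equation}\label{eq:W}
W=\sum_{i=0}^{p-1}\Big(i-\frac1{2p}\Big)e_ie_i^*\in\mathcal W .
\end{equation}
Then $x_j^*Wx_j\le\big(j-\frac1{2p}\big)\|x_j\|^2$ for every $j$. For $j\le p-1$ this follows from the choice of the basis. For $j\ge p$ it holds because the largest eigenvalue of $W$ is $p-1-\frac1{2p}$. Summing over $j$ gives $f_W(x)\ge\|x\|^2/(2p)>0$.

Proof of (P2). Let $W\in\mathcal W$ be arbitrary, with eigenvalues $\mu_1,\dots,\mu_p$. Write $\xi_{ij}\in\F$ for the coordinates of $x_j$ in an orthonormal eigenbasis of $W$. Then
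\[
f_W(x)=\sum_{i=1}^p\sum_{j=0}^\theta(j-\mu_i)|\xi_{ij}|^2 .
\]
Hence $\ind F(W)=a\sum_iN_i$, where $N_i$ is the number of $j\in\{0,\dots,\theta\}$ with $j<\mu_i$. If $\mu_i>\theta$ for some $i$, then $N_i=\theta+1$ and we are done. Otherwise $N_i=\max\{0,\lceil\mu_i\rceil\}\ge\mu_i$ for all $i$, so
\[
\sum_{i=1}^pN_i\ge\tr W=\theta-\tfrac12 .
\]
The left side is an integer, and is therefore at least $\theta$.
\end{proof}

\begin{remark}
Property (P1) is a form of Ky Fan's minimum principle \cite{Fan}. Indeed, $f_W(x)$ is bounded above on $\mathcal W$ only if the $p$ rows of the matrix $(x_0,\dots,x_\theta)$ are orthogonal and of equal length. The Rayleigh quotients of $p$ orthonormal vectors for ${\rm diag}(0,1,\dots,\theta)$ add up to at least $\theta$. The equal spacing of these eigenvalues is what makes the same number $\theta$ appear in (P2).
\end{remark}

We can now prove the main result.

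\begin{theorem}\label{th:main}
For every $m\ge1$ there exist $n$ and linearly independent $B_1,\dots,B_m\in\Sym^n$ such that
\begin{itemize}
\item[(a)] $\max\{x^TB_1x,\dots,x^TB_mx\}>0$ for every $x\ne0$;
\item[(b)] $\ind B(s)\ge m-\delta(m)$ for every $s\in\R^m\setminus\{0\}$.
\end{itemize}
If $m=2p^2-p$ for a positive integer $p$, the bound in (b) can be replaced by $m-p$.
\end{theorem}

\begin{proof}
\emph{Step 1: a pencil with $m-1$ parameters.}
Let $c$ be the largest nonnegative integer with $c(2c+3)\le m-1$, and put $e=m-1-c(2c+3)$. Let $b$ be the largest nonnegative integer with $b(b+3)/2\le e$, and put $e'=e-b(b+3)/2$. By maximality,
\[
e\le4c+4,\qquad e'\le b+1 .
\]
Lemma \ref{le:key} with $a=4$ and $p=c+1$ gives a $\big(c(2c+3),\,2c(c+1)\big)$-pencil $F_1$. With $a=1$ and $p=b+1$ it gives a $\big(b(b+3)/2,\,b(b+1)/2\big)$-pencil $F_2$. Define
\[
F(w_1,w_2,w_3)=F_1(w_1)\oplus F_2(w_2),\qquad w_3\in\R^{e'} .
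\]
Property (P1) holds because $w_1$ and $w_2$ can be chosen independently, and indices add under direct sums. Thus $F$ is an $(m-1,k)$-pencil with $k=2c(c+1)+b(b+1)/2$, and
\[
m-k=1+c+b+e'\le c+2(b+1).
\]
From $m\ge2c^2+3c+1$ we get $c\le\sqrt{m/2}$ and $c+1\le\sqrt m$. Moreover,
\[
(b+1)^2\le b(b+3)+1\le2e+1\le9(c+1)\le9\sqrt m .
\]
Therefore $m-k\le\delta(m)$. If $m=2p^2-p$, then $c=p-1$ and $b=e'=0$, so $m-k=p$.

\emph{Step 2: from the pencil to $m$ forms.}
Since the unit sphere is compact, finitely many parameters $w$ suffice in (P1). Enclose them in a simplex with vertices $w^1,\dots,w^m$. As $F$ is affine,
\begin{equation}\label{eq:simplex}
\max_{i}x^TF(w^i)x>0\quad\text{for all }x\ne0 .
\end{equation}
Introduce new variables $z_1,\dots,z_m\in\R^{k+1}$, and let $B_i$ be the form
\[
(x,z_1,\dots,z_m)\longmapsto x^TF(w^i)x+\|z_i\|^2 .
\]
These forms are linearly independent. Assertion (a) follows from \eqref{eq:simplex} when $x\ne0$, and is clear when $x=0$ and some $z_i\ne0$.

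Let $s\ne0$. If some $s_i<0$, then $B(s)$ is negative definite on the block of $z_i$, which has dimension $k+1$. If $s\ge0$, the restriction of $B(s)$ to the block of $x$ is a positive multiple of a value of $F$, so its index is at least $k$ by (P2). This proves (b).
\end{proof}

\begin{remark}
By compactness of the unit spheres in $\R^n$ and $\R^m$, both (a) and (b) persist under small perturbations of the $B_i$. The examples therefore fill an open set, and no genericity assumption excludes them.
\end{remark}

\begin{remark}
For $a=1,2,4,8$, the Hopf map $h:\R^{2a}\to\R^{a+1}$ is quadratic with $\|h(x)\|=\|x\|^2$, and each nontrivial combination of its components has index $a$; see \cite[Section 7]{AL}. So $w^Th(x)-\|x\|^2$ is an $(a+1,a)$-pencil. Direct sums of such pencils have $k\le8d/9$. Lemma \ref{le:key} with $a=4$ and $p=5$ gives a $(44,40)$-pencil, which exceeds this ratio, and its ratio $k/d$ tends to $1$ as $p\to\infty$ even for $a=1$.
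\end{remark}

The next lemma supplies the bounds in the other direction. It is a consequence of the theory developed in \cite{Agrachev,AL}. We give a direct proof by Brouwer's theorem.

\begin{lemma}\label{le:upper}
Let $d\ge1$, let $P\subset\R^d$ be nonempty, compact and convex, and let $F:\R^d\to\Sym^n$ be affine. If $\ind F(w)\ge d$ for all $w\in P$, then there is an $x$ with $x^TF(w)x<0$ for all $w\in P$.
\end{lemma}

\begin{proof}
Let $N(w)$ be obtained from $F(w)$ by replacing its positive eigenvalues by zero. The map $N$ is continuous and semialgebraic, the rank of $N(w)$ is $\ind F(w)$, and $F(w)$ is negative definite on the range of $N(w)$. We first construct a continuous map $\sigma:P\to\R^n$ with
\begin{equation}\label{eq:section}
\sigma(w)^TF(w)\sigma(w)<0\quad\text{for all } w\in P .
\end{equation}

The set $Z=\{w\in P:\ \ind F(w)=d\}$ is compact, because the index is lower semicontinuous. Let $\lambda_1(w)\le\dots\le\lambda_n(w)$ be the eigenvalues of $F(w)$, and put $\lambda_{n+1}=+\infty$. The open set $U=\{w\in\R^d:\ \lambda_d(w)<\lambda_{d+1}(w)\}$ contains $Z$. Over $U$, the eigenvectors of the $d$ smallest eigenvalues span a vector bundle of rank $d$, whose fiber at $w\in Z$ is the range of $N(w)$. An open subset of $\R^d$ has the homotopy type of a complex of dimension at most $d-1$ \cite{Whitehead}, so this bundle has a nowhere zero continuous section. Approximating the section uniformly on $Z$, we obtain a polynomial map $g:\R^d\to\R^n$ with $N(w)g(w)\neq0$ on $Z$. If $Z$ is empty, take $g=0$.

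Consider the semialgebraic set
\[
Y=\{(w,\xi)\in\R^d\times\R^n:\ \ind F(w)\ge d+1,\ N(w)(g(w)+\xi)=0\}.
\]
Its nonempty fibers over $w$ have dimension at most $n-d-1$. Hence $\dim Y\le n-1$, and the projection of $Y$ to $\R^n$ has empty interior. Choose $\xi$ outside this projection and so small that $N(w)(g(w)+\xi)\ne0$ on $Z$. Then $\sigma(w)=N(w)(g(w)+\xi)$ does not vanish on $P$, and \eqref{eq:section} follows.

Write $F(w)=F_0+\sum_iw_iF_i$, and define $u:P\to\R^d$ by $u_i(w)=\sigma(w)^TF_i\sigma(w)$. By Brouwer's theorem, the map sending $w$ to the point of $P$ nearest to $w+u(w)$ has a fixed point $\bar w$. Thus $(w-\bar w)^Tu(\bar w)\le0$ for all $w\in P$. For $x=\sigma(\bar w)$ and $w\in P$ we conclude that
\[
x^TF(w)x=x^TF(\bar w)x+(w-\bar w)^Tu(\bar w)<0 . \qedhere
\]
\end{proof}

\begin{theorem}\label{th:range}
Let $m\ge2$.
\begin{itemize}
\item[(i)] If $B_1,\dots,B_m\in\Sym^n$ have a positive definite linear combination, then $\Gamma_{m-1}\subseteq\Omega$.
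\item[(ii)] There are $B_1,\dots,B_m$ with $B_m=I$ such that $\Gamma_k\not\subseteq\Omega$ for all $1\le k\le m-1-\delta(m)$.
\end{itemize}
\end{theorem}

\begin{proof}
Proof of (i). Let $y\in\Gamma_{m-1}$. We may assume $y\ne0$. On the hyperplane $H=\{s:\ s^Ty=-1\}$ we have $\ind B(s)\ge m-1=\dim H$. For each large $j$, Lemma \ref{le:upper} gives a unit vector $x^j$ at which all forms $B(s)$ with $s\in H$ and $\|s\|\le j$ are negative. Let $x$ be a limit point of these vectors, and put $u=(x^TB_1x,\dots,x^TB_mx)$. Then $s^Tu\le0$ on $H$, which forces $u=\alpha y$ with $\alpha\ge0$. The positive definite combination excludes $u=0$. So $\alpha>0$, and $y$ is attained at $x/\sqrt\alpha$.

Proof of (ii). Take $B_1,\dots,B_{m-1}$ from Theorem \ref{th:main}, and let $B_m=I$ and $y=(0,\dots,0,1)$. By (a), $y\notin\Omega$. Suppose $s\ne0$ and $s^Ty=s_m\le0$. Then $B(s)$ is negative definite, or it is a nontrivial combination of $B_1,\dots,B_{m-1}$ plus a negative semidefinite matrix. In either case (b) gives $\ind B(s)\ge m-1-\delta(m-1)\ge k$. Hence $y\in\Gamma_k$.
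\end{proof}

\begin{remark}
A smooth map is locally open at a critical point of corank $m$ if every nontrivial scalarization of its Hessian has index at least $m$ \cite[Chapter 20]{AS}. The quadratic map of Theorem \ref{th:main} has corank $m$ at the origin and misses the negative orthant. So the threshold $m$ in that criterion cannot be lowered to $m-\delta(m)$.
\end{remark}

\section{Yuan's lemma for many quadratic forms and its application}

We begin with the known cases of two and three forms.

\begin{theorem}[Yuan \cite{Yuan}; Chen and Yuan \cite{CY}]\label{th:CY}
Let $m\in\{2,3\}$ and $B_1,\dots,B_m\in\Sym^n$. If $\max_ix^TB_ix\ge0$ for all $x\in\R^n$, then $\ind B(t)\le m-2$ for some $t\in\Delta_m$.
\end{theorem}

As in \cite{Haeser,SX}, we state the general result in terms of the rank of the family and on regular cones.

\begin{theorem}\label{th:yuan}
Let $r\ge2$.
\begin{itemize}
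\item[(i)] Let $K\subseteq\R^n$ be a regular cone, let $S=K\cup(-K)$, and let $\{B_1,\dots,B_m\}\subset\Sym^n$ have rank at most $r$. If $\max_ix^TB_ix\ge0$ for all $x\in K$, then $\ind\big(B(t)|_S\big)\le r-2$ for some $t\in\Delta_m$.
\item[(ii)] There are $r$ forms with a nonnegative maximum on the whole space such that $\ind B(t)\ge r-\delta(r)$ for all $t\in\Delta_r$.
\item[(iii)] There are $r$ forms with a nonnegative maximum on the whole space and a positive definite linear combination such that $\ind B(t)\ge r-1-\delta(r)$ for all $t\in\Delta_r$.
\end{itemize}
\end{theorem}

\begin{proof}
Proof of (i). Quadratic forms are even, and restriction does not increase the rank of the family. So we may assume $K=S=\R^n$. If $B(t)=0$ for some $t\in\Delta_m$, there is nothing to prove. Otherwise some linear functional $\ell$ on $\Sym^n$ is positive at every $B_i$. The matrices $B_i/\ell(B_i)$ lie in an affine space of dimension at most $r-1$. Write them as $F(w^i)$, where $F:\R^{r-1}\to\Sym^n$ is affine, and let $P$ be the convex hull of the $w^i$. Each $F(w)$ with $w\in P$ is a positive multiple of some $B(t)$ with $t\in\Delta_m$. If all these matrices had index at least $r-1$, Lemma \ref{le:upper} would give an $x$ with $x^TB_ix<0$ for every $i$, contrary to the assumption.

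Assertion (ii) is contained in Theorem \ref{th:main}.

Proof of (iii). Take $B_1,\dots,B_{r-1}$ from Theorem \ref{th:main}, and add $B_r=-I$. A convex combination is either $-I$ or a nontrivial combination of $B_1,\dots,B_{r-1}$ plus a negative semidefinite matrix. Its index is at least $r-1-\delta(r-1)$.
\end{proof}

\begin{corollary}\label{co:nu}
For $m\ge2$ we have $m-\delta(m)\le\nu(m)\le m-2$. In particular, $\nu(m)/m\to1$. If $m=2p^2-p$ with $p\ge2$, then $\nu(m)\ge m-p$.
\end{corollary}

\begin{remark}
In rank three and dimension $n\ge3$, a positive definite combination lowers the index bound from one to zero \cite{SX}. By (i) and (iii), in rank $r$ it can lower the worst-case index by at most $O(\sqrt r)$.
\end{remark}

\begin{remark}
If the number of forms may exceed their rank, fewer than $2r$ variables suffice. Let $r=p(p+1)/2$ and $\F=\R$, and keep only $x_0,\dots,x_{p-1}$ in \eqref{eq:form}, so that $n=p^2<2r$. The matrices \eqref{eq:W} form a compact subset of the relatively open convex set $\{W\in\mathcal W:\ W\prec pI\}$. Choose a polytope between the two sets. The forms $f_W$ at its vertices have rank at most $r$ and a positive maximum. On the polytope every eigenvalue satisfies $\mu_i<p$, so the estimate $N_i\ge\mu_i$ remains valid. Every convex combination thus has index at least $\theta=r-p$.
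\end{remark}

We apply these results to the problem
\begin{equation}\label{eq:NLP}\tag{NLP}
\min f(x)\quad{\rm s.t.}\quad g_i(x)\le0\ \ (i\in\mathcal I),\qquad h_j(x)=0\ \ (j\in\mathcal E),
\end{equation}
where $\mathcal I$ and $\mathcal E$ are finite and all functions are of class $C^2$. Let $L=f+\sum_i\lambda_ig_i+\sum_j\mu_jh_j$, and let $\Lambda(x^*)$ be the set of Lagrange multipliers $(\lambda,\mu)$ at a feasible point $x^*$. The critical cone $C(x^*)$ consists of the vectors $v$ with $\nabla f(x^*)^Tv\le0$, $\nabla g_i(x^*)^Tv\le0$ for the active $i$, and $\nabla h_j(x^*)^Tv=0$ for all $j$. MFCQ requires that the $\nabla h_j(x^*)$ be linearly independent and that some vector orthogonal to them have a negative inner product with every active $\nabla g_i(x^*)$. We use the following classical facts.

\begin{lemma}[{\cite{Gauvin}, \cite[Proposition 5.48]{BS}}]\label{le:BS}
Let MFCQ hold at a local minimizer $x^*$ of \eqref{eq:NLP}. Then $\Lambda(x^*)$ is a nonempty polytope, and for each $v\in C(x^*)$ there is a $(\lambda,\mu)\in\Lambda(x^*)$ with $v^T\nabla_{xx}^2L(x^*,\lambda,\mu)v\ge0$.
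\end{lemma}

The multiplier in Lemma \ref{le:BS} depends on $v$, and this dependence cannot be removed in general \cite{Anitescu,Arutyunov}. The next theorem measures how much a single multiplier can certify.

\begin{theorem}\label{th:soc}
Let $d\ge1$.
\begin{itemize}
\item[(i)] Let MFCQ hold at a local minimizer $x^*$ of \eqref{eq:NLP}, and let $\Lambda(x^*)$ have affine dimension $d$. For every regular cone $K\subseteq C(x^*)$, there is a multiplier whose Lagrangian Hessian has index at most $d-1$ on $K\cup(-K)$.
\item[(ii)] There is a problem with a linear objective and $d+1$ quadratic inequality constraints that has a unique global minimizer $x^*$ with the following properties. MFCQ holds, $\Lambda(x^*)$ is a $d$-simplex, $C(x^*)$ is a subspace, and the Lagrangian Hessian of every multiplier has index at least $d+1-\delta(d+1)$ on $C(x^*)$.
\end{itemize}
\end{theorem}

\begin{proof}
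Proof of (i). The Hessian restricted to $K\cup(-K)$ is an affine function on the affine hull of $\Lambda(x^*)$. If its index were at least $d$ throughout $\Lambda(x^*)$, Lemma \ref{le:upper} would give a vector $v\in K\cup(-K)$ at which all these Hessians are negative. One of $\pm v$ lies in $C(x^*)$, which contradicts Lemma \ref{le:BS}.

Proof of (ii). Take $m=d+1$ forms from Theorem \ref{th:main} and use the usual minimax reformulation
\[
\min_{(x,z)\in\R^n\times\R}\ z\quad{\rm s.t.}\quad x^TB_ix-z\le0,\ \ i=1,\dots,m .
\]
By (a), the origin is the unique global minimizer. The direction $(0,1)$ verifies MFCQ. The multiplier set is $\Delta_m$, and the critical cone is $\R^n\times\{0\}$. On this subspace the Hessian of the multiplier $\lambda$ is $2B(\lambda)$, so (b) applies.
\end{proof}

\begin{remark}
The case $d=1$ of (i) is the line segment case of Baccari and Trad \cite{BT}. For $m$ equality constraints and no constraint qualification, Arutyunov \cite{Arutyunov} obtains a Fritz John multiplier whose Hessian has index at most $m$ on the kernel of the constraint Jacobian. With the forms of Theorem \ref{th:main}, consider minimizing $-\|x\|^2$ subject to $x^TB_ix=0$, $i=1,\dots,m$. The origin is the only feasible point, and every Fritz John multiplier has a Hessian of index at least $m-\delta(m)$. So this bound is also asymptotically sharp.
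\end{remark}

\section{S-lemma for many quadratic forms and its application}

For one constraint, the result is due to Yakubovich \cite{Yak}; see also \cite{PT}.

\begin{theorem}[S-lemma]\label{th:S}
Let $B_0,B_1\in\Sym^n$ and $\beta_0,\beta_1\in\R$, with $\bar x^TB_1\bar x<\beta_1$ for some $\bar x$. If $x^TB_1x\le\beta_1$ implies $x^TB_0x\ge\beta_0$, then $B_0+tB_1\succeq0$ and $\beta_0+t\beta_1\le0$ for some $t\ge0$.
\end{theorem}

For $m$ constraints, we consider the strict implication
\begin{equation}\label{eq:imp}
x^TB_ix\le\beta_i,\ \ i=1,\dots,m\quad\Longrightarrow\quad x^TB_0x>\beta_0
\end{equation}
under the coercivity condition
\begin{equation}\label{eq:coer}
\max\{x^TB_0x,x^TB_1x,\dots,x^TB_mx\}>0\quad\text{for all }x\ne0 .
\end{equation}
The candidate multipliers form the polyhedron
\[
T=\Big\{t\in\R^m:\ t\ge0,\ \beta_0+\sum_{i=1}^mt_i\beta_i\le0\Big\}.
\]

\begin{theorem}\label{th:slemma}
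Let $m\ge1$.
\begin{itemize}
\item[(i)] If \eqref{eq:imp} and \eqref{eq:coer} hold, then $\ind(B_0+B(t))\le m-1$ for some $t\in T$.
\item[(ii)] There are data with $B_0=-I$, $B_1,\dots,B_m\succ0$ and $\beta_1=\dots=\beta_m=1$ that satisfy \eqref{eq:imp} and \eqref{eq:coer}, and for which $\ind(B_0+B(t))\ge m-\delta(m)$ for all $t\in T$.
\end{itemize}
\end{theorem}

\begin{proof}
Proof of (i). If $T$ were empty, we would have $\beta_0>0$ and $\beta_1,\dots,\beta_m\ge0$, and $x=0$ would violate \eqref{eq:imp}. So $T\ne\emptyset$. Suppose that the index is at least $m$ throughout $T$. Apply Lemma \ref{le:upper} to $T\cap\{\|t\|\le j\}$, normalize the resulting vectors, and let $j\to\infty$ along a subsequence. We obtain a unit vector $x$ with
\[
x^TB_0x+\sum_{i=1}^mt_i\,x^TB_ix\le0\quad\text{for all }t\in T .
\]
By linear programming duality, there is an $\alpha\ge0$ with $x^TB_ix\le\alpha\beta_i$ for $i=0,1,\dots,m$. If $\alpha=0$, this contradicts \eqref{eq:coer}. If $\alpha>0$, the vector $x/\sqrt\alpha$ violates \eqref{eq:imp}.

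Proof of (ii). Denote the matrices of Theorem \ref{th:main} by $A_1,\dots,A_m$, and put
\[
\gamma=\min_{\|x\|=1}\max_ix^TA_ix>0 .
\]
Choose $\rho>0$ so that $B_i=A_i+\rho I\succ0$ for $i=1,\dots,m$, and let $\beta_0=-1/\rho$. Then \eqref{eq:coer} holds. If $x^TB_ix\le1$ for all $i\ge1$, then $(\gamma+\rho)\|x\|^2\le1$, so
\begin{equation}\label{eq:value}
x^TB_0x\ge-\frac1{\gamma+\rho}>\beta_0 .
\end{equation}
This proves \eqref{eq:imp}. For $t\in T$ we have $\rho\sum_it_i\le1$ and
\[
B_0+B(t)=\sum_{i=1}^mt_iA_i-\Big(1-\rho\sum_{i=1}^mt_i\Big)I .
\]
This matrix is $-I$ when $t=0$, and is $\preceq\sum_it_iA_i$ when $t\ne0$. The claim follows from Theorem \ref{th:main}(b).
\end{proof}

As an application, consider a feasible homogeneous quadratic program satisfying \eqref{eq:coer},
\begin{equation}\label{eq:HQP}\tag{HQP}
\min\{x^TB_0x:\ x^TB_ix\le\beta_i,\ i=1,\dots,m\},
\end{equation}
together with the problems
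\begin{equation}\tag{D$_k$}
\sup\Big\{-\sum_{i=1}^mt_i\beta_i:\ t\ge0,\ \ind(B_0+B(t))\le k\Big\},\qquad k=0,1,2,\dots .
\end{equation}
Problem $({\rm D}_0)$ is the Lagrangian dual, and $v({\rm D}_k)$ is nondecreasing in $k$. Strong duality says that $v({\rm D}_k)$ reaches $v({\rm HQP})$ at $k=0$. In the worst case, this happens only at $k=m-O(\sqrt m)$.

\begin{theorem}
We have $v({\rm D}_0)\le v({\rm HQP})\le v({\rm D}_{m-1})$. For every $m$, there is an instance that maximizes $\|x\|^2$ over an intersection of $m$ concentric ellipsoids and has $v({\rm D}_k)<v({\rm HQP})$ for all $k<m-\delta(m)$.
\end{theorem}

\begin{proof}
The first inequality is weak duality. For the second, apply Theorem \ref{th:slemma}(i) to each $\beta_0<v({\rm HQP})$. In the instance of Theorem \ref{th:slemma}(ii), a point $t$ feasible for $({\rm D}_k)$ with $k<m-\delta(m)$ lies outside $T$. Together with \eqref{eq:value}, this gives
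\[
v({\rm D}_k)\le-\frac1\rho<-\frac1{\gamma+\rho}\le v({\rm HQP}). \qedhere
\]
\end{proof}

\section{Conclusion}

We have shown that $m$ quadratic forms can have a positive maximum while all their nontrivial linear combinations have $m-O(\sqrt m)$ negative eigenvalues. This fixes the leading term of the index threshold in Polyak's theorem, Yuan's lemma, S-lemma and the single-multiplier second-order condition for arbitrarily many forms. In each case, no bound of the form $cm$ with $c<1$ is possible.

We have not determined $\nu(m)$ exactly. Corollary \ref{co:nu} places $m-\nu(m)$ between $2$ and $\sqrt{m/2}+6m^{1/4}$. We do not know whether this difference is unbounded, or whether its true order is $\sqrt m$.

\begin{thebibliography}{99}

\bibitem{Agrachev} Agrachev, A.A.: Topology of quadratic maps and Hessians of smooth maps. J. Soviet Math. 49, 990--1013 (1990)

\bibitem{AL} Agrachev, A., Lerario, A.: Systems of quadratic inequalities. Proc. Lond. Math. Soc. 105, 622--660 (2012)

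\bibitem{AS} Agrachev, A.A., Sachkov, Yu.L.: Control Theory from the Geometric Viewpoint. Springer, Berlin (2004)

\bibitem{Anitescu} Anitescu, M.: Degenerate nonlinear programming with a quadratic growth condition. SIAM J. Optim. 10, 1116--1135 (2000)

\bibitem{Arutyunov} Arutyunov, A.V.: Optimality Conditions: Abnormal and Degenerate Problems. Kluwer, Dordrecht (2000)

\bibitem{BT} Baccari, A., Trad, A.: On the classical necessary second-order optimality conditions in the presence of equality and inequality constraints. SIAM J. Optim. 15, 394--408 (2004)

\bibitem{BD} Blekherman, G., Dunbar, A.: A topological approach to simple descriptions of convex hulls of sets defined by three quadrics. arXiv:2405.18282 (2024)

\bibitem{BS} Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)

\bibitem{Brickman} Brickman, L.: On the field of values of a matrix. Proc. Amer. Math. Soc. 12, 61--66 (1961)

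\bibitem{CY} Chen, X., Yuan, Y.: A note on quadratic forms. Math. Program. 86, 187--197 (1999)

\bibitem{Dines} Dines, L.L.: On the mapping of quadratic forms. Bull. Amer. Math. Soc. 47, 494--498 (1941)

\bibitem{Fan} Fan, K.: On a theorem of Weyl concerning eigenvalues of linear transformations I. Proc. Natl. Acad. Sci. USA 35, 652--655 (1949)

\bibitem{Gauvin} Gauvin, J.: A necessary and sufficient regularity condition to have bounded multipliers in nonconvex programming. Math. Program. 12, 136--138 (1977)

\bibitem{Haeser} Haeser, G.: An extension of Yuan's lemma and its applications in optimization. J. Optim. Theory Appl. 174, 641--649 (2017)

\bibitem{PT} P\'olik, I., Terlaky, T.: A survey of the S-lemma. SIAM Rev. 49, 371--418 (2007)

\bibitem{Polyak} Polyak, B.T.: Convexity of quadratic transformations and its use in control and optimization. J. Optim. Theory Appl. 99, 553--583 (1998)

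\bibitem{SX} Song, M., Xia, Y.: Polyak's convexity theorem, Yuan's lemma and S-lemma: extensions and applications. arXiv preprint (2021)

\bibitem{TH} Tuan, H.N., Huy, N.Q.: Hidden convexity of the joint range of three quadratic forms and applications. arXiv:2610.30706 (2026)

\bibitem{Whitehead} Whitehead, J.H.C.: The immersion of an open 3-manifold in Euclidean 3-space. Proc. Lond. Math. Soc. 11, 81--90 (1961)

\bibitem{Yak} Yakubovich, V.A.: S-procedure in nonlinear control theory. Vestnik Leningrad. Univ. 1, 62--77 (1971)

\bibitem{Yuan} Yuan, Y.: On a subproblem of trust region algorithms for constrained optimization. Math. Program. 47, 53--63 (1990)

\bibitem{Zhang} Zhang, F.: Quaternions and matrices of quaternions. Linear Algebra Appl. 251, 21--57 (1997)

\end{thebibliography}

\end{document}
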